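# Coefficient Normalization Makes the Simple Basis Construction #P-Hard

Claude

*Autonomous unpublished manuscript*

## Abstract

Kera and Hasegawa introduced gradient normalization for the approximate vanishing ideal because coefficient normalization appeared to need exponential time in their Simple Basis Construction (SBC) algorithm. That assessment rests on the length of the coefficient vector. We prove a lower bound that holds for every implementation. Specifically, we compile any algebraic branching program into a polynomial-size set of points on which SBC executes the program. Consequently, (i) computing only the degree $t$ at which coefficient-normalized SBC terminates is #P-hard, for every efficiently computable symmetric weighting of the monomials; (ii) under the exponential time hypothesis, the exponent of brute-force expansion can be improved by at most a logarithmic factor; and (iii) for the unweighted norm, the problem remains NP-hard when the threshold may be changed by a factor $C^t$, for any constant $C$. We also locate the source of the difficulty. If one extra candidate per data point is added at each degree, exact coefficient normalization takes polynomial time, still without a monomial order.

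## Introduction

Polynomials that nearly vanish on a finite set $X\subset\mathbb R^n$ describe the nonlinear structure of that set. Since any polynomial nearly vanishes after multiplication by a small number, an algorithm that searches for such polynomials must fix their scale. The customary scale is the Euclidean norm of the coefficient vector.

Monomial-order-free algorithms build polynomials as nested sums of products and never list their coefficients. Kera and Hasegawa (2019) added coefficient normalization to such an algorithm, SBC, by maintaining coefficient vectors of length $\binom{n+t}{t}$ at degree $t$. They then proposed gradient normalization as a polynomial-time replacement, stating that coefficient normalization requires exponential time (Kera and Hasegawa 2020). However, inner products of long vectors can be cheap, as kernel methods show. Three questions therefore remain.

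**Exact computation.** Can a better implementation run coefficient-normalized SBC in polynomial time, perhaps after reweighting the monomials?

**Approximate computation.** The threshold for vanishing is only a tuning parameter. Does the problem become easy if an answer for a roughly similar threshold is accepted?

**Other algorithms.** Is the cost shared by every algorithm that avoids a monomial order?

Under standard complexity assumptions, the answer to the first two questions is no. The answer to the third is also no, unconditionally. Our contributions are as follows.

- We show that SBC can be programmed through its input points to compute any algebraic branching program (Theorem 1).
- We deduce that its termination degree is #P-hard to compute, with a nearly tight bound on the exponent (Theorem 2). It remains NP-hard under exponential slack in the threshold (Theorem 3).
- We modify the candidate set so that exact coefficient normalization takes polynomial time (Theorem 4).

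## Related Work

Algorithms descending from Möller and Buchberger (1982), such as those of Heldt et al. (2009) and Wirth, Kera, and Pokutta (2023), use a monomial order to keep few monomials. Their coefficient norms are immediate. Vanishing Component Analysis (Livni et al. 2013) and SBC avoid the order. The lack of efficient access to coefficients continues to motivate gradient-based normalizations (Kera and Hasegawa 2021; Kera and Kehrein 2025), but we know of no earlier complexity lower bound for normalizing these algorithms.

For *arbitrary* succinctly described polynomials, the hardness of coefficient inner products is a standard consequence of Valiant (1979); see also Arvind, Joglekar, and Srinivasan (2009). Taking powers to relate Euclidean and supremum norms is also known (Barvinok 2002), and Meiburg (2022) used a related amplification for positive semidefinite permanents. We use both ideas. Neither applies to SBC directly, because SBC receives points and chooses its own polynomials. Theorem 1 supplies the missing link.

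Theorem 4 uses the orthogonality between vanishing polynomials and kernel functions developed by Király, Kreuzer, and Theran (2014).

## Preliminaries

For a polynomial $h$, let $h(X)\in\mathbb R^{|X|}$ be its vector of values on $X$. For a set $H$ of polynomials, $H(X)$ is the matrix with these vectors as columns. We call $h$ *$\epsilon$-vanishing* if $\|h(X)\|\le\epsilon$. The symbols $e_i$ and $\mathbf 1$ denote unit vectors and the all-ones vector.

### Weighted coefficient norms

**Definition 1 (Admissible weights).** Positive rationals $\omega_\alpha$, indexed by exponent vectors, are *admissible* if $\omega_\alpha$ depends only on the multiset of nonzero entries of $\alpha$ and is computable from it in time polynomial in $|\alpha|$. For $h=\sum_\alpha h_\alpha x^\alpha$, put
$$\|h\|_\omega^2=\sum_\alpha\omega_\alpha h_\alpha^2 .$$

The weights $\omega_\alpha=1$ give the usual coefficient norm $\|\cdot\|_{\mathrm c}$. The Bombieri weights $\alpha!/|\alpha|!$ and the Fischer weights $\alpha!$ are also admissible.

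### Simple Basis Construction algorithm

SBC-$\omega$ receives $X$ and $\epsilon\ge0$, and starts from $F_0=\{1\}$ and $G_0=\emptyset$. Write $F^t=F_0\cup\dots\cup F_t$, and similarly $G^t$. For $t=1,2,\dots$, it performs three steps.

**Step 1: Candidates.** Let $C_1^{\rm pre}$ be the set of variables, and let $C_t^{\rm pre}=\{pq\mid p\in F_1,\ q\in F_{t-1}\}$ for $t>1$. Set
$$C_t=C_t^{\rm pre}-F^{t-1}F^{t-1}(X)^\dagger C_t^{\rm pre}(X).$$

**Step 2: Normalization.** By solving a generalized eigenvalue problem, find an $\omega$-orthonormal basis of $\mathrm{span}(C_t)$ whose evaluation vectors are mutually orthogonal.

**Step 3: Classification.** Put the $\epsilon$-vanishing basis elements in $G_t$ and the others in $F_t$. If $F_t=\emptyset$, output $F=F^t$ and $G=G^t$. We call this $t$ the *termination degree* $t_\omega(X,\epsilon)$.

**Remark 1.** The columns of $F^{t-1}(X)$ are nonzero and orthogonal. Hence
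$$\mathrm{span}(C_t)=\{c\in\mathrm{span}(C_t^{\rm pre}\cup F^{t-1})\mid c(X)\perp F^{t-1}(X)\}.\tag{1}$$
Step 2 is a singular value decomposition of the map $c\mapsto c(X)$ on this space. Thus $\mathrm{span}(F_t)$ and the termination degree do not depend on the choice of eigenvectors.

### Branching programs

**Definition 2 (Branching program).** A branching program of degree $d\ge1$ and width $w$ computes the form
$$f=e_1^\top A_{d+1}D_dA_d\cdots D_1A_1e_1,$$
where $A_s\in\mathbb Q^{w\times w}$ and each $D_s$ is a diagonal matrix whose diagonal entries are variables.

This is the usual layered model, with one coordinate per edge. Sums of forms of equal degree are computed with block-diagonal matrices, and products by concatenation. The determinant has programs of polynomial size (Mahajan and Vinay 1997).

## Proposed Construction

Fix admissible weights and a program for a form $f\ne0$, and put $T=2d+3$. We want SBC to perform one layer of the program every two degrees. The obstacle is that Step 2 depends on the very inner products whose hardness we want to prove, so the reduction cannot compute them. We therefore choose points that force the outcome of Step 2 whatever those inner products are. All proofs are in the supplementary material.

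### From a program to model points

We first make each layer invertible. Introduce variables $v_1,\dots,v_{d+2}$ and a small rational $\tau>0$, and set
$$M_1=A_1e_1e_1^\top+\tau I,\qquad M_s=A_s+\tau I\quad(2\le s\le d+1),$$
$$\widetilde D_s=D_s+\tau v_sI\quad(s\le d),\qquad \widetilde D_{d+1}=\mathrm{diag}(v_{d+1},v_{d+2},\dots,v_{d+2}).$$
We avoid the at most $(d+1)w$ values of $\tau$ that make some $M_s$ singular.

From now on, $x$ denotes the variables of the program together with the $v_s$. Let $\ell_{s,i}$ be the $i$-th diagonal entry of $\widetilde D_s$. The $v$-variable in $\ell_{s,i}$ is called its *pivot*. It occurs in no earlier layer.

With further variables $\boldsymbol u=(u_1,\dots,u_w)^\top$ and $z=(z_1,\dots,z_{d+1})$, define
$$\boldsymbol p_0=\boldsymbol u,\qquad \boldsymbol p_s=z_s\widetilde D_sM_s\boldsymbol p_{s-1}\quad(1\le s\le d+1).$$
The entries $p_{s,i}$ are forms of degree $2s+1$. At $\tau=0$, the entry $p_{d+1,1}$ becomes
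$$f^\circ:=u_1v_{d+1}z_1\cdots z_{d+1}\,f .$$
Moreover, $\boldsymbol p_s=P_s(x,z)\boldsymbol u$ for a matrix $P_s$ that is invertible wherever the variables occurring in it are positive. At such a point we can prescribe the value of $\boldsymbol p_s$ by choosing $\boldsymbol u$.

**Definition 3 (Model points).** Given a large integer $K$, define sets $Z_1,\dots,Z_T$ in $(u,x,z)$-space as follows.

- For $0\le s\le d+1$, let $r_s$ be the $(x,z)$-point with $x=\mathbf 1$, $z_1=\dots=z_s=1$, and $z_{>s}=0$. The set $Z_{2s+1}$ consists of the $w$ points over $r_s$ at which $\boldsymbol p_s=e_1,\dots,e_w$. In the last set $Z_T$ we keep only the first point, denoted $a_*$.
- For $1\le s\le d+1$, write $\xi=(x,z_1,\dots,z_{s-1})$ and let $N$ be its length. For each $i\le w$, let $\xi_{i1},\dots,\xi_{iN}$ be the points of the hyperplane $\ell_{s,i}=0$ whose non-pivot coordinates are $\mathbf 1,\mathbf 1+e_1,\dots,\mathbf 1+e_{N-1}$. The set $Z_{2s}$ consists of the points $a_{ij}$ given by
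$$\xi=\xi_{ij},\qquad z_s=K,\qquad z_{>s}=0,\qquad M_s\boldsymbol p_{s-1}=e_i .$$

These points define an idealized basis construction, which attaches a form $\phi_a$ of degree $t$ to each $a\in Z_t$. Write $\boldsymbol\phi_s=(\phi_a)_{a\in Z_{2s+1}}$, and start with $\boldsymbol\phi_0=\boldsymbol u$. For $t=2s-1+j$ with $j\in\{1,2\}$, put
$$V_t=\{\boldsymbol q^\top\boldsymbol\phi_{s-1}\mid \boldsymbol q\text{ is a vector of degree-}j\text{ forms in }x,z_1,\dots,z_s\},$$
$$Y_t=Z_{2s-1}\cup\dots\cup Z_{t-1},\qquad U_t=\{c\in V_t\mid c(Y_t)=0\}.$$
For $a\in Z_t$, let $\phi_a$ be the element of $U_t$ of least $\omega$-norm that equals $1$ at $a$ and $0$ on the rest of $Z_t$.

Below, $b\ge1$ is a precision parameter given in unary.

**Lemma 1.** *Given $\tau$ and $b$, one can compute in polynomial time an integer $K$ such that all $\phi_a$ exist and $\|\phi_{a_*}-p_{d+1,1}\|_\omega\le2^{-b}$.*

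At even degrees the interpolants are unique, so the norm plays no role. At degree $2s+1$, the points of $Z_{2s}$ force the terms containing $z_s$ to be nearly a combination of the $p_{s,i}$. The other terms are orthogonal to these and vanish on $Z_{2s+1}$. Minimizing the norm discards them.

### From model points to data points

SBC sees all points at once, whereas the model uses $Z_t$ only from degree $t$ onward. We separate the sets by scale. Let $Z$ be their disjoint union, and add one coordinate $y_a$ for each $a\in Z$. For a small rational $\theta>0$, put $\rho=\theta^T$ and $R=\theta^{-T}$. Each $a=(a_u,a_{xz})\in Z_t$ gives two points
$$\hat a^\pm=\bigl(\pm\theta^tR^{1-t}a_u,\ R\,a_{xz},\ e_a\bigr).\tag{2}$$
The data set $X$ consists of these points, the origin, and the points $(0,Re_j,0)$, where $e_j$ ranges over the unit vectors of $(x,z)$-space.

The $y$-coordinates ensure that polynomials even in $\boldsymbol u$ contribute nothing to $F$ after degree one. The odd polynomials produced at degree $t$ have size about $\theta^t$ at the points from $Z_t$, and at most about $\theta^{t+1}/R$ at later points. With a threshold near $\rho$, the sets $Z_t$ therefore become visible one at a time.

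**Lemma 2.** *Given $b$ and the integer $K$ from Lemma 1, one can compute $\theta$ in polynomial time so that the following holds for every $\epsilon\in[2^{-b}\rho,2^b\rho]$. SBC-$\omega$ reaches degree $T$ with $|F^{T-1}|=|X|-1$. One element of $F_T\cup G_T$ is a scalar multiple of a polynomial $h_*$ satisfying*
$$\|h_*-\phi_{a_*}\|_\omega\le2^{-b},\qquad \Bigl|\frac{\|h_*(X)\|}{\sqrt2\,\rho}-1\Bigr|\le2^{-b},$$
*and all other elements belong to $G_T$.*

The two lemmas give our main theorem.

**Theorem 1.** *Fix admissible weights $\omega$. From a branching program for $f\neq0$ and from $b$, one can compute in polynomial time a rational point set $X$ and a rational $\rho>0$ with the following property. For every $\epsilon\in[2^{-b}\rho,2^b\rho]$, SBC-$\omega$ produces a polynomial $h\in F_T\cup G_T$ such that, up to sign,*
$$\Bigl\|h-\frac{f^\circ}{\|f^\circ\|_\omega}\Bigr\|_\omega\le2^{-b},\qquad \Bigl|\frac{\|h(X)\|\,\|f^\circ\|_\omega}{\sqrt2\,\rho}-1\Bigr|\le2^{-b}.\tag{3}$$

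- *If $\|h(X)\|\le\epsilon$, then $t_\omega(X,\epsilon)=T$ and $|F|=|X|-1$.*
- *Otherwise, $t_\omega(X,\epsilon)=T+1$ and $|F|=|X|$.*

For example, a monomial times the determinant appears, to exponential accuracy, as a basis polynomial of a polynomial-size data set.

## Results

### Exact coefficient normalization

Let $L$ be the bit length of a rational input $(X,\epsilon)$. The exponential time hypothesis (ETH) asserts that 3-SAT on $m$ variables requires time $2^{\Omega(m)}$.

**Theorem 2.** *For all admissible weights, computing $t=t_\omega(X,\epsilon)$ is #P-hard under polynomial-time Turing reductions. Under ETH, it cannot be done in time $\gamma(t)L^{o(t/\log t)}$ for any function $\gamma$. Both statements also hold for computing $|F|$.*

The requested output is one small integer, so no representation of the polynomials can avoid this bound. Direct expansion handles $\binom{n+t}{t}=L^{O(t)}$ coefficients, so its exponent is within a logarithmic factor of the lower bound.

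### Approximate thresholds

**Theorem 3.** *Let $\omega\equiv1$, and let $C\ge2$ be any integer constant. Given $(X,\epsilon,T)$, it is NP-hard to distinguish the following cases.*

- *SBC terminates at degree $T$ for every threshold in $[C^{-T}\epsilon,C^T\epsilon]$.*
- *SBC terminates at degree $T+1$ for every threshold in that interval.*

### A polynomial-time variant

The lower bounds depend on the candidates used in Step 1. For $a\in X$, define the kernel polynomial
$$\kappa_{t,a}(x)=\sum_{|\alpha|\le t}a^\alpha x^\alpha .$$
Let SBC$^+$ be SBC with $\omega\equiv1$ and with $\{\kappa_{t,a}\mid a\in X\}$ added to $C_t^{\rm pre}$ at every degree. This rule treats all variables alike and uses no monomial order.

**Theorem 4.** *For every $X\subset\mathbb R^n$ and $\epsilon\ge0$, SBC$^+$ can be run with $\mathrm{poly}(n,|X|)$ arithmetic operations and at most $|X|$ generalized eigenvalue problems of polynomial size. Its output has these properties.*

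- *Every basis polynomial has coefficient norm exactly one.*
- *Every polynomial of degree at most $t$ lies in $\mathrm{span}(F^t)+\langle G^t\rangle$.*
- *If $\epsilon=0$, every polynomial of degree at most $t$ that vanishes on $X$ lies in $\langle G^t\rangle$.*

This is the cost model in which gradient normalization takes polynomial time. The last two properties are the generation guarantees of SBC.

## Conclusion

The polynomial running time of gradient-normalized SBC cannot be extended to any admissible coefficient norm unless #P-hard problems are tractable. The difficulty comes from optimizing that norm over products of earlier basis polynomials, and it disappears when kernel polynomials join the candidates.

Our lower bounds are worst-case statements. The instances have growing dimension, and their coordinates and thresholds span exponentially many orders of size while having polynomially many bits. We do not settle the case $\epsilon=0$ or the case of data confined to the unit ball.

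# Supplementary Material

## Conventions and a perturbation lemma

Until the end of the proof of Theorem 1, the norm of a polynomial is its $\omega$-norm. The parameters are fixed in the order $\tau,K,\theta$. While one of them is being chosen, $A\lesssim B$ and $A=O(B)$ mean
$$\|A\|\le2^{\pi(S)}B.$$
Here $S$ is the bit length of the program, of $b$ in unary, and of the parameters already fixed, and $\pi$ is a polynomial depending only on $\omega$. **The factor never depends on the parameter being chosen or on an induction index.** "Small" means at most $2^{-\pi(S)}$ for a suitable such $\pi$.

We use two elementary facts.

1. There are $2^{\mathrm{poly}(S)}$ monomials of degree at most $T$, and their weights lie between $2^{-\mathrm{poly}(S)}$ and $2^{\mathrm{poly}(S)}$. In these degrees, multiplication of polynomials and evaluation at points of polynomial bit length therefore have norm $O(1)$.
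2. Suppose an injective matrix has polynomially many columns, $2^{\mathrm{poly}(S)}$ rows, and rational entries whose magnitudes and common denominator are at most $2^{\mathrm{poly}(S)}$. Then its least singular value is $\gtrsim1$. Indeed, after clearing denominators its Gram determinant is a positive integer, and its largest singular value is $O(1)$.

**Lemma S1.** *Let $\mathcal C$ be a subspace of a finite-dimensional Euclidean space $V$. Let $\Lambda:V\to\mathbb R^m$ be linear, and let $\psi_1,\dots,\psi_m\in V$ satisfy $\Lambda\psi_i=e_i$, with $m,\|\Lambda\|,\|\psi_i\|\lesssim1$. Let $\Pi$ be the orthogonal projection onto $W=\mathrm{span}(\psi_i)$. Let $B:\mathcal C\to\mathbb R^m\times\mathbb R^{m'}$ be linear. Suppose that $0\le\eta'\le\eta$, that $\eta$ is small, and that*

- *(a) $\mathrm{dist}(\psi_i,\mathcal C)\lesssim\eta$ for all $i$;*
- *(b) $\|\Lambda(c-\Pi c)\|\lesssim\eta\|c\|$ for all $c\in\mathcal C$;*
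- *(c) $\|Bc-(\Lambda c,0)\|\lesssim\eta'\|c\|$ for all $c\in\mathcal C$.*

*Then $B$ has $m$ singular values $\gtrsim1$, and the others are $\lesssim\eta'$. The right singular space of the former has a basis $h_i=\psi_i+O(\eta)$ such that the first block of $Bh_i$ is exactly $e_i$.*

*Proof.* Put $B_0=(\Lambda\Pi,0)$, and extend $B$ by zero on $\mathcal C^\perp$. Every $\psi\in W$ equals $\sum_i(\Lambda\psi)_i\psi_i$. Hence $B_0$ has rank $m$ and its nonzero singular values are $\gtrsim1$.

The same identity and (a) give $\|\Pi_{\mathcal C^\perp}\Pi\|\lesssim\eta$. By transposition, $B_0$ has norm $O(\eta)$ on $\mathcal C^\perp$. Together with (b) and (c), this yields $\|B-B_0\|\lesssim\eta$. Weyl's inequality gives the lower bound on the $m$ largest singular values. The upper bound on the others follows from (c), since $\Lambda$ has rank $m$.

An element $h$ of the leading right singular space is $B^\top v$ with $\|v\|\lesssim\|h\|$. Since $B_0^\top v\in W$, we have $h=\Pi h+O(\eta\|h\|)$. Since $\Pi h=\sum_{i\le m}(B_0h)_i\psi_i$, it follows that
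$$h=\sum_{i\le m}(Bh)_i\psi_i+O(\eta\|h\|).$$
Thus the first block of $B$ is injective on this $m$-dimensional space. The preimage $h_i$ of $e_i$ satisfies $h_i=\psi_i+O(\eta)$. ∎

If $B=\Lambda|_{\mathcal C}$, the leading singular space is the orthogonal complement of $\ker B$. In that case $h_i$ is the least-norm element of $\mathcal C$ with $\Lambda h_i=e_i$.

## Proof of Lemma 1

Write $W_t=\mathrm{span}\{\phi_a\mid a\in Z_t\}$. We prove the following estimates along with Lemma 1.

**Lemma S2.** *Once $K$ is fixed, all $\phi_a$ have norm $O(1)$, and the following hold for $t=2s-1+j$ with $j\in\{1,2\}$.*

- *(i) $\|\boldsymbol q\|\lesssim\|\boldsymbol q^\top\boldsymbol\phi_{s-1}\|$ for every $\boldsymbol q$ in the definition of $V_t$.*
- *(ii) $\mathrm{dist}(c,U_t)\lesssim\|c(Y_t)\|$ for every $c\in V_t$.*
- *(iii) For $a\in Z_t$, we can write $\phi_a=\sum_{a'\in Z_{t-1}}\lambda_{a'}\phi_{a'}$, where the $\lambda_{a'}$ are linear forms in $(x,z)$ of norm $O(1)$ with $\lambda_{a'}(a')=0$.*

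*Proof of Lemmas 1 and S2.* Let $\delta_s=\|\boldsymbol\phi_s-\boldsymbol p_s\|$, comparing only the first entries when $s=d+1$. Then $\delta_0=0$. Assume that $\delta:=\delta_{s-1}+1/K$ is small. We show that the interpolants of degrees $2s$ and $2s+1$ exist and that $\delta_s\lesssim\delta$.

The map $\boldsymbol q\mapsto\boldsymbol q^\top P_{s-1}\boldsymbol u$ is injective because $\det P_{s-1}\ne0$. The second fact above gives $\|\boldsymbol q\|\lesssim\|\boldsymbol q^\top\boldsymbol p_{s-1}\|$. Since $\delta$ is small, (i) follows, with a factor independent of $K$.

**Degree $2s$.** Put $\boldsymbol g=M_s\boldsymbol\phi_{s-1}$ and $\boldsymbol g^0=M_s\boldsymbol p_{s-1}$. These involve only $\boldsymbol u$ and $\xi$, and the corresponding coordinates of $a_{ij}$ do not depend on $K$. Hence
$$\boldsymbol g(a_{ij})=e_i+O(\delta).$$
Also, the values of $\boldsymbol q^\top\boldsymbol g$ on $Z_{2s-1}$ form the vector $M_s^\top\boldsymbol q(r_{s-1})$.

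For a vector $\boldsymbol\lambda$ of $w$ linear forms in $\xi$ and for $\boldsymbol\beta\in\mathbb R^w$, define
$$J(\boldsymbol\lambda,\boldsymbol\beta)=\Bigl(\boldsymbol\lambda(\mathbf 1),\ \bigl((\boldsymbol\lambda(\xi_{ij})+\boldsymbol\beta)^\top\boldsymbol g(a_{ij})\bigr)_{i,j}\Bigr).$$
Define $J^0$ in the same way using $\boldsymbol g^0$. Both are square maps of size $w(N+1)$, and $J-J^0=O(\delta)$.

If $J^0(\boldsymbol\lambda,\boldsymbol\beta)=0$, then $\lambda_i+\beta_i$ vanishes at $\xi_{i1},\dots,\xi_{iN}$. These points affinely span the hyperplane $\ell_{s,i}=0$, which contains the origin. So $\beta_i=0$ and $\lambda_i$ is a multiple of $\ell_{s,i}$. As $\lambda_i(\mathbf 1)=0<\ell_{s,i}(\mathbf 1)$, we get $\lambda_i=0$. Thus $J^0$ is invertible with inverse of norm $O(1)$, and the same holds for $J$.

Up to the factor $M_s^\top$ on its first block, $J(\boldsymbol\lambda,\boldsymbol\beta)$ lists the values of $(\boldsymbol\lambda+z_s\boldsymbol\beta/K)^\top\boldsymbol g$ on $Z_{2s-1}\cup Z_{2s}$. Evaluation on this set is therefore a bijection from $V_{2s}$, with inverse of norm $O(1)$. It follows that the $\phi_a$ with $a\in Z_{2s}$ exist, have norm $O(1)$, and span $U_{2s}$. Subtracting an interpolant of $c(Y_{2s})$ from $c$ proves (ii) for $t=2s$.

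For $t=2s+1$, take the Lagrange basis of $V_{2s}$ on $Z_{2s-1}\cup Z_{2s}$. Multiply each element by $x_1$ or by $z_s/K$, according as its point lies in $Z_{2s-1}$ or in $Z_{2s}$. This gives Lagrange interpolants of norm $O(1)$ in $V_{2s+1}$, and (ii) follows again.

**Degree $2s+1$.** Write an element of $V_{2s+1}$ as
$$c=(\boldsymbol q+z_s\boldsymbol\lambda+z_s^2\boldsymbol\beta/K)^\top\boldsymbol g,$$
where $\boldsymbol q$ is quadratic in $\xi$. Then $c\in U_{2s+1}$ exactly when $\boldsymbol q(\mathbf 1)=0$ and
$$(\boldsymbol\lambda(\xi_{ij})+\boldsymbol\beta)^\top\boldsymbol g(a_{ij})=-K^{-1}\boldsymbol q(\xi_{ij})^\top\boldsymbol g(a_{ij})\quad\text{for all }i,j.\tag{S1}$$
We apply Lemma S1 with $\mathcal C=U_{2s+1}$, $\eta=\delta$, and $\psi_i=p_{s,i}$, using only $i=1$ if $s=d+1$. Both $\Lambda$ and $B$ are evaluation on $Z_{2s+1}$, so (c) holds with $\eta'=0$.

For (a), take $\boldsymbol q=0$ and $(\boldsymbol\lambda,\boldsymbol\beta)=J^{-1}J^0(\ell_{s,i}e_i,0)$. The second block of $J^0(\ell_{s,i}e_i,0)$ is zero, so (S1) holds. The resulting element of $U_{2s+1}$ is $p_{s,i}+O(\delta)$.

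For (b), let $c\in U_{2s+1}$ have norm one. By (i), $\boldsymbol q$ and $\boldsymbol\lambda$ have norm $O(1)$. Put $\gamma_i=\lambda_i(\mathbf 1)/\ell_{s,i}(\mathbf 1)$ and $\boldsymbol\lambda^0=(\gamma_i\ell_{s,i})_i$. By (S1),
$$J(\boldsymbol\lambda,\boldsymbol\beta)=J^0(\boldsymbol\lambda^0,0)+O(1/K)=J(\boldsymbol\lambda^0,0)+O(\delta).$$
Inverting $J$ gives $(\boldsymbol\lambda,\boldsymbol\beta)=(\boldsymbol\lambda^0,0)+O(\delta)$, and so
$$c=\boldsymbol q^\top\boldsymbol g^0+\sum_i\gamma_ip_{s,i}+O(\delta).$$
The first term does not involve $z_s$, so it is orthogonal to every $p_{s,i}$. It vanishes on $Z_{2s+1}$ because $\boldsymbol q(\mathbf 1)=0$. When $s=d+1$, the terms with $i\ge2$ also vanish at $a_*$. They are orthogonal to $p_{d+1,1}$ because they do not involve $v_{d+1}$. This proves (b).

Lemma S1 now gives the existence of $\boldsymbol\phi_s$ and the bound $\delta_s\lesssim\delta$.

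**Choice of $K$.** We have found one $\Gamma=2^{\mathrm{poly}(S)}$ such that
$$\delta_s\le\Gamma(\delta_{s-1}+1/K)\quad\text{whenever}\quad\delta_{s-1}+1/K\le1/\Gamma.$$
Take $K=2^b(2\Gamma)^{d+2}$. By induction, $\delta_s+1/K\le(2\Gamma)^s/K$. This verifies every smallness assumption and proves Lemma 1.

**Proof of (iii).** Now $K$ is fixed. For $t=2s$, the required representation and its bound follow from the definition of $V_{2s}$ and from (i).

For $t=2s+1$, write $\phi_a=\boldsymbol q^\top\boldsymbol\phi_{s-1}$. Here $\boldsymbol q$ is quadratic in $\chi=(x,z_1,\dots,z_s)$, has norm $O(1)$, and vanishes at $r_{s-1}$. Expand $\boldsymbol q$ using
$$\chi=(\chi-x_1r_{s-1})+x_1r_{s-1}.$$
The term $x_1^2\boldsymbol q(r_{s-1})$ is zero, so every remaining term has a linear factor vanishing at $r_{s-1}$. Such a factor times an entry of $\boldsymbol\phi_{s-1}$ lies in $U_{2s}=W_{2s}$. Its coordinates in the basis $(\phi_{a'})$ are its values on $Z_{2s}$, which are $O(1)$. This gives the representation.

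In both cases, evaluation at $a'\in Z_{t-1}$ shows that $\lambda_{a'}(a')=\phi_a(a')=0$. ∎

## Proof of Lemma 2

We require $\theta\le4^{-b}$, so that $\theta^{T+1/2}\le\epsilon\le\theta^{T-1/2}$.

**Even and odd polynomials.** The involution $\boldsymbol u\mapsto-\boldsymbol u$ preserves $X$ and the $\omega$-norm. By Remark 1 and induction, it preserves $\mathrm{span}(C_t)$ and $\mathrm{span}(F_t)$. Their even and odd parts are orthogonal both in coefficients and in values, so Step 2 treats the two parts separately.

The $(x,z,y)$-parts of the points of $X$ are the vertices of a simplex. Consider an affine polynomial $c$ in $(x,z,y)$. Its values at the origin, at the points $(0,Re_j,0)$, and at the points $\hat a^+$ determine, in turn, its constant term, $R$ times its $(x,z)$-coefficients, and its $y$-coefficients. Each of these is $O(\|c(X)\|)$. Hence $\|c\|\lesssim\|c(X)\|$, and for small $\theta$ the whole even part of $\mathrm{span}(C_1)$ enters $\mathrm{span}(F_1)$.

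The even part of $\mathrm{span}(F^1)$ thus interpolates every even function on $X$ and has dimension $|X|-|Z|$. All later even candidates vanish on $X$, so $F_t$ is odd for $t\ge2$.

Let $\mathcal C_t$, $\mathcal F_t$, and $\mathcal F^t$ be the odd parts of the spans of $C_t$, $F_t$, and $F^t$. Put $Ec=(c(\hat a^+))_{a\in Z}$. For odd $c$ we have $\|c(X)\|=\sqrt2\|Ec\|$. Let $\mathcal A$ be the space of linear forms in $(x,z,y)$. Then $\mathcal C_1=W_1$, and Eq. (1) gives
$$\mathcal C_t=\{c\in\mathrm{span}(\mathcal A\mathcal F_{t-1})+\mathcal F^{t-1}\mid Ec\perp E\mathcal F^{t-1}\}\qquad(t\ge2).\tag{S2}$$
In particular, every element of $\mathcal C_t$ has degree at most $t$ and is homogeneous linear in $\boldsymbol u$.

For any polynomial $c$ with these two properties, let $\bar c$ be its degree-$t$ component with $y$ set to zero. By Eq. (2),
$$c(\hat a^+)=\theta^{k}R^{t-k}\bigl(\bar c(a)+O(\|c\|/R)\bigr)\qquad(a\in Z_k).\tag{S3}$$
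Subscripts on $Ec$ will denote restriction to the corresponding sets $Z_k$. Thus
$$\|(Ec)_t\|\lesssim\theta^t\|c\|,\qquad\|(Ec)_{>t}\|\lesssim\theta^{t+1}R^{-1}\|c\|.\tag{S4}$$

**Induction hypothesis.** Let $t\le T$. Assume that for every $1\le k<t$, the space $\mathcal F_k$ has a basis $(h_a)_{a\in Z_k}$ with
$$(Eh_a)_k=\theta^ke_a,\qquad\|h_a-\phi_a\|\le\eta_{t-1}.\tag{S5}$$
Here $\eta_0=0$, and $\eta:=\eta_{t-1}+\theta$ is assumed small.

We verify the hypotheses of Lemma S1 for
$$\mathcal C=\mathcal C_t,\qquad \Lambda c=\bar c(Z_t),\qquad \psi_a=\phi_a\ (a\in Z_t),\qquad B=\theta^{-t}E,\qquad \eta'=1/R.$$
For $t=1$, they follow from $\mathcal C_1=W_1$ and (S3). Let $t\ge2$.

**Condition (c).** By (S5), every $h\in\mathcal F_k$ with $k<t$ satisfies $\|h\|\lesssim\theta^{-k}\|Eh\|$. The spaces $E\mathcal F_k$ are mutually orthogonal. Applying (S4) to each component of $h\in\mathcal F^{t-1}$ therefore gives
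$$\|h\|\lesssim\theta^{1-t}\|Eh\|,\qquad\|(Eh)_{\ge t}\|\lesssim(\theta/R)\|Eh\|.\tag{S6}$$
The dimension of $E\mathcal F^{t-1}$ is $|Z_1|+\dots+|Z_{t-1}|$. By (S6), it is the graph of a linear map of norm $O(\theta/R)$ from the blocks below $t$ to the remaining blocks.

For $c\in\mathcal C_t$, the vector $Ec$ is orthogonal to this graph. Hence
$$\|(Ec)_{<t}\|\lesssim(\theta/R)\|(Ec)_{\ge t}\|\lesssim\theta^{t+1}R^{-1}\|c\|.\tag{S7}$$
Equations (S3), (S4), and (S7) prove (c). They also give
$$|\bar c(a)|\lesssim\|c\|/R\qquad(a\in Z_k,\ k<t).\tag{S8}$$

**Condition (a).** For $a\in Z_t$, take the forms $\lambda_{a'}$ from Lemma S2(iii), and set
$$c_0=\sum_{a'\in Z_{t-1}}\lambda_{a'}h_{a'}=\phi_a+O(\eta).$$
We bound $Ec_0$ in three ranges.

- At $a'\in Z_{t-1}$, its entry is exactly $\theta^{t-1}R\lambda_{a'}(a')=0$.
- On earlier blocks, the values of $h_{a'}$ are $O(\theta^t/R)$ by (S7) at degree $t-1$, and those of $\lambda_{a'}$ are $O(R)$.
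- On blocks $t$ and above, (S4) applies.

Thus $\|Ec_0\|\lesssim\theta^t$. Let $h\in\mathcal F^{t-1}$ be such that $Eh$ is the orthogonal projection of $Ec_0$ onto $E\mathcal F^{t-1}$. Then $\|h\|\lesssim\theta$ by (S6), and $c_0-h\in\mathcal C_t$ by (S2). This proves (a).

**Condition (b).** Write $t=2s-1+j$ with $j\in\{1,2\}$, and let $c\in\mathcal C_t$ have norm one. Obtain $\tilde c$ from $\bar c$ by setting $z_{>s}=0$. The points of $Z_1,\dots,Z_t$ have $z_{>s}=0$, and $c-\tilde c$ shares no monomial with an element of $W_t$. Therefore
$$\Lambda c=\Lambda\tilde c,\qquad\Pi c=\Pi\tilde c .$$

Applying (S2) $j$ times to top-degree components gives $\tilde c=\boldsymbol q^\top\tilde{\boldsymbol h}$. Here $\boldsymbol q$ consists of degree-$j$ forms in $x,z_1,\dots,z_s$. The vector $\tilde{\boldsymbol h}$ consists of the degree-$(2s-1)$ components of $(h_a)_{a\in Z_{2s-1}}$, with $y$ and $z_{>s}$ set to zero.

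Deleting these monomials is an orthogonal projection that fixes $\boldsymbol\phi_{s-1}$, so $\tilde{\boldsymbol h}=\boldsymbol\phi_{s-1}+O(\eta)$. Lemma S2(i) gives $\|\boldsymbol q\|\lesssim1+\eta\|\boldsymbol q\|$, and hence $\|\boldsymbol q\|\lesssim1$. Thus
$$c':=\boldsymbol q^\top\boldsymbol\phi_{s-1}=\tilde c+O(\eta).$$
By (S8), $c'(Y_t)=O(\eta)$. Lemma S2(ii) now places $\tilde c$ within $O(\eta)$ of $U_t$.

By the least-norm property, $W_t$ is the orthogonal complement of $\ker\Lambda\cap U_t$ in $U_t$. So $\Lambda(I-\Pi)$ vanishes on $U_t$, which proves (b).

**Completion of the induction.** By Lemma S1, evaluation on $\mathcal C_t$ has $|Z_t|$ singular values $\gtrsim\theta^t$, and the others are $\lesssim\theta^t/R\le\theta^{T+1}$. The leading singular space has a basis satisfying $(Eh_a)_t=\theta^te_a$ and $\|h_a-\phi_a\|\le\eta_t$, where
$$\eta_t=\Gamma(\eta_{t-1}+\theta)$$
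for a single $\Gamma=2^{\mathrm{poly}(S)}$.

For small $\theta$, the small singular values lie below $\epsilon$. If $t<T$, the large ones lie above $\epsilon$. The leading space is then $\mathcal F_t$, which extends (S5).

Since $\eta_t+\theta\le(2\Gamma)^t\theta$, a choice $\theta=2^{-\mathrm{poly}(S)}$ meets every smallness assumption and gives $\eta_T\le2^{-b}$. Counting the even and odd parts,
$$|F^{T-1}|=(|X|-|Z|)+(|Z|-1)=|X|-1 .$$
At degree $T$, the largest singular value is simple, and its singular space is spanned by $h_*:=h_{a_*}$. Its single entry in block $T$ is $\theta^T=\rho$. By (S7), $\|Eh_*\|=\rho(1+O(\theta))$. All other singular values are below $\epsilon$. ∎

## Proof of Theorem 1

The form $f^\circ$ is nonzero, and its coefficients have a common denominator of polynomial bit length. Hence $\|f^\circ\|\gtrsim1$. Also, $p_{d+1,1}-f^\circ=O(\tau)$.

Choose $b'$, polynomial in the input length, with $2^{-b'}\le2^{-b-5}\min(1,\|f^\circ\|)$. Choose $\tau$ so that $\|p_{d+1,1}-f^\circ\|\le2^{-b'}$, and apply Lemmas 1 and 2 with precision $b'$. Then $\|h_*-f^\circ\|\le3\cdot2^{-b'}$, and $h=h_*/\|h_*\|$ satisfies Eq. (3).

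Each of the three parameters has bit length polynomial in the data preceding it. There are polynomially many points, and their coordinates require only products and inverses of explicit rational matrices. In particular, the reduction never computes the $\phi_a$. It therefore runs in polynomial time.

If $\|h(X)\|\le\epsilon$, then $F_T=\emptyset$ and $|F|=|X|-1$. Otherwise $|F^T|=|X|$, so $F^T(X)$ spans $\mathbb R^{|X|}$ and $F_{T+1}=\emptyset$. ∎

## Proof of Theorem 2

Consider a constraint satisfaction instance over a domain $\Sigma$, with $m$ variables and $k$ constraints of arity at most three. The $i$-th constraint is given by a nonempty list $\mathcal R_i$ of allowed tuples, and every variable occurs in some constraint.

An *occurrence* $o$ is a position in a constraint. Introduce an indeterminate $x_{o,\sigma}$ for every occurrence $o$ and every $\sigma\in\Sigma$, and put
$$P=\prod_{i=1}^k\ \sum_{(\sigma_o)\in\mathcal R_i}\ \prod_{o\text{ in constraint }i}x_{o,\sigma_o},\qquad Q=\prod_{j=1}^m\ \sum_{\sigma\in\Sigma}\ \prod_{o\text{ of variable }j}x_{o,\sigma}.$$
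Both are multilinear forms with coefficients in $\{0,1\}$. Their common degree $d$ is the number of occurrences.

A monomial of $P$ assigns allowed values to the occurrences. A monomial of $Q$ assigns consistent values to them. Their common monomials therefore correspond bijectively to solutions. The form $f=P+Q$ has a polynomial-size program, and
$$\|f\|_{\mathrm c}^2=\prod_i|\mathcal R_i|+|\Sigma|^m+2\cdot\#\{\text{solutions}\}.\tag{S9}$$
This integer is at most $H=4|\Sigma|^d$. Since $f^\circ$ is multilinear, $\|f^\circ\|_\omega^2=\omega_*\|f\|_{\mathrm c}^2$, where $\omega_*$ is the weight of a squarefree monomial of degree $T$.

Apply Theorem 1 with $b\ge2\log_2H+|\log_2\omega_*|+10$. For an integer $0\le j\le H$, choose a rational $\epsilon$ within relative error $2^{-b}$ of
$$\rho\sqrt{\frac{2}{\omega_*(j+1/2)}}.$$
This $\epsilon$ lies in the allowed interval. By Eq. (3) and integrality, $t_\omega(X,\epsilon)=T$ exactly when $\|f\|_{\mathrm c}^2>j$. The value of $|F|$ gives the same information.

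Binary search and (S9) now recover the number of solutions. Counting the solutions of 3-SAT is a special case, which proves #P-hardness.

For the second claim, we use a theorem of Marx (2010). Under ETH, Partitioned Subgraph Isomorphism cannot be solved in time $\gamma(\mathcal G)\,n^{o(k/\log k)}$ for any function $\gamma$, where the pattern graph $\mathcal G$ has $k$ edges and the host graph has $n$ vertices. In this problem, each pattern vertex must be mapped into its own prescribed class of host vertices so that edges map to edges.

After isolated pattern vertices are removed, this is an instance with $k$ binary constraints, so $T=4k+3$. One query, with $j=\prod_i|\mathcal R_i|+|\Sigma|^m$, decides it. The query has length polynomial in the size of the instance, with an exponent independent of $k$. An algorithm with the running time excluded in Theorem 2 would therefore contradict Marx's theorem. ∎

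## Proof of Theorem 3

We use the following theorem of Håstad (2001). Consider systems of equations $x_ix_jx_k=\pm1$ in variables taking values $\pm1$, with three distinct variables in each equation. For every fixed $0<\delta<1/4$, it is NP-hard to distinguish systems in which a fraction at least $1-\delta$ of the equations can be satisfied from systems in which at most $1/2+\delta$ can be satisfied.

Fix $\delta<1/(720C^{18})$. For a system in $m$ variables, let $q$ be the average of its signed monomials $\pm x_ix_jx_k$. At a sign vector, $q$ equals twice the satisfied fraction minus one. If $q=0$, the system is of the second kind, so assume $q\ne0$. The form $f=q^m$ has a polynomial-size program of degree $3m$, and $T=6m+3\le9m$.

**First case.** At some sign vector, $f\ge2^{-m}$. Since $f$ has at most $2^{4m}$ monomials, the Cauchy–Schwarz inequality gives
$$\|f\|_{\mathrm c}\ge8^{-m}.$$

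**Second case.** Since $q$ is odd and multilinear, $|q|\le2\delta$ on $[-1,1]^m$. For $\sigma,\sigma'\in[-1,1]^m$, write
$$q(\sigma+\zeta\sigma')=q_0+q_1\zeta+q_2\zeta^2+q_3\zeta^3 .$$
Then $|q_0|,|q_3|\le2\delta$. By homogeneity, the values at $\zeta=\pm1$ have modulus at most $16\delta$. Hence $|q_0+q_2|$ and $|q_1+q_3|$ are at most $16\delta$.

At $\zeta=\sqrt{-1}$, the real and imaginary parts are therefore at most $20\delta$ in modulus. So $|q|\le30\delta$ on the complex unit torus, and Parseval's identity gives
$$\|f\|_{\mathrm c}\le(30\delta)^m .$$

**Choice of threshold.** We have $\|f^\circ\|_{\mathrm c}=\|f\|_{\mathrm c}$. Apply Theorem 1 with $2^b\ge(24C^{18})^m$, and put $\epsilon=3\cdot8^mC^T\rho$. The interval $[C^{-T}\epsilon,C^T\epsilon]$ lies within $[2^{-b}\rho,2^b\rho]$.

In the first case, Eq. (3) gives $\|h(X)\|\le3\cdot8^m\rho=C^{-T}\epsilon$. In the second,
$$\|h(X)\|\ge(30\delta)^{-m}\rho>(24C^{18})^m\rho\ge C^T\epsilon .$$
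Throughout the interval, the termination degree is therefore $T$ in the first case and $T+1$ in the second. ∎

## Proof of Theorem 4

All inner products here are the unweighted coefficient inner product. For $h$ of degree at most $t$, we have $\langle h,\kappa_{t,a}\rangle=h(a)$. Put $\mathcal K_t=\mathrm{span}\{\kappa_{t,a}\mid a\in X\}$.

**The nonvanishing polynomials lie in $\mathcal K_t$.** Let $c\in F_t$, and let $c'$ be its orthogonal projection onto $\mathcal K_t$. Then $c'(X)=c(X)$. Since $\mathcal K_t\subset\mathrm{span}(C_t^{\rm pre})$, Eq. (1) gives $c'\in\mathrm{span}(C_t)$.

Thus $c-c'$ lies in the kernel of evaluation on $\mathrm{span}(C_t)$. The polynomial $c$ is a singular vector with nonzero singular value, so it is orthogonal to $c-c'$. The projection $c'$ is also orthogonal to $c-c'$. Hence $c=c'$.

**Cost.** Put $k_s(a,a')=\kappa_{s,a}(a')$ and $k_{-1}=0$. The number $k_s(a,a')$ is the sum of the coefficients of $\zeta^0,\dots,\zeta^s$ in $\prod_i(1-a_ia_i'\zeta)^{-1}$, so it takes polynomially many operations to compute.

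Store each element of $F_t$ as a combination of the $\kappa_{t,a}$. Its coordinates are found from its evaluation vector by solving a linear system with matrix $(k_t(a,a'))_{a,a'}$. Every candidate at degree $t$ is then an explicit combination of the polynomials $\kappa_{s,a}$ with $s\le t$ and $x_i\kappa_{t-1,a}$. Comparing monomials gives
$$\langle\kappa_{s,a},\kappa_{s',a'}\rangle=\langle x_i\kappa_{s,a},x_i\kappa_{s',a'}\rangle=k_{\min(s,s')}(a,a'),$$
$$\langle x_i\kappa_{s,a},\kappa_{s',a'}\rangle=a_i'\,k_{\min(s,s'-1)}(a,a'),$$
$$\langle x_i\kappa_{s,a},x_j\kappa_{s',a'}\rangle=a_ja_i'\,k_{\min(s,s')-1}(a,a')\qquad(i\ne j).$$
The matrices needed in Step 2 can thus be formed exactly in polynomial time, and Step 2 returns polynomials of norm one. There are at most $(n+1)|X|$ candidates per degree. There are at most $|X|$ degrees, because the evaluation vectors of $F$ are nonzero and orthogonal.

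**Generation.** Put $\mathcal M_t=\mathrm{span}(F^t)+\langle G^t\rangle$, taking $F_t=G_t=\emptyset$ after termination. Each variable lies in $\mathrm{span}(F^1\cup G_1)$. Each product of an element of $F_1$ and an element of $F_s$ lies in $\mathrm{span}(F^{s+1}\cup G_{s+1})$. Hence $x_i\mathcal M_t\subset\mathcal M_{t+1}$. Since $1\in\mathcal M_0$, every polynomial of degree at most $t$ lies in $\mathcal M_t$.

Finally, suppose that $\epsilon=0$ and that such a polynomial vanishes on $X$. Its summand in $\mathrm{span}(F^t)$ then also vanishes on $X$. That summand is zero because the columns of $F^t(X)$ are independent. ∎
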